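\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\ms}{\mathsf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\allowdisplaybreaks

\begin{document}

\title{The Capacity Region of the Cooperative Multiple Access Channel Is Uncomputable with States Known Causally at Both Encoders or Noncausally at Both Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two encoders send a common message over a finite-alphabet memoryless multiple access channel, and Encoder 1 also sends an individual message. The channel is governed by an i.i.d.\ state that is not given to the decoder. Each encoder learns the state strictly causally, causally or noncausally, which gives nine models. Zaidi, Piantanida and Shamai found a single-letter capacity region for a noncausal Encoder 1 and a strictly causal Encoder 2, and their formula extends to a causal Encoder 2. We prove that these are the only two of the nine models whose capacity region is computable. In each of the other seven, no algorithm takes an arbitrary channel with rational probabilities and a tolerance, and returns the region to within that tolerance. This includes the model with causal states at both encoders, for which Shannon strategies had been reported to be optimal, and the model with noncausal states at both encoders. These two models differ in how well they can be approximated. If Encoder 1 is causal and Encoder 2 is causal or strictly causal, a single-letter region is within $2\log(1+\log|\mc S|)+8$ bits of the capacity region, where $\mc S$ is the state alphabet. If Encoder 2 is noncausal, no algorithm has error $O((1+\log|\mc S|)^{1/8})$ on all channels. The negative results are reductions from the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick for subgroup tests.
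\end{abstract}

\section{Introduction}\label{secI}

When a channel is governed by a random state, what a transmitter can do with the state depends on when it learns it. At time $i$, a strictly causal encoder has seen $S^{i-1}$, a causal encoder has seen $S^i$, and a noncausal encoder has seen the whole sequence $S^n$. For one transmitter and an i.i.d.\ state, all three cases have single-letter solutions. Past states are useless, the causal case was solved by Shannon \cite{Sh58}, and the noncausal case by Gel'fand and Pinsker \cite{GP80}.

Much less is known for the multiple access channel (MAC). Sigurj\'onsson and Kim \cite{SK05} studied bounds for causal states. Lapidoth and Steinberg \cite{LS13,LS11} found that past states, like feedback, can enlarge the capacity region, because the encoders can describe them to the decoder. Li, Simeone and Yener \cite{LSY} refined this scheme. Recent exact results concern decoders that know the state \cite{LNW} or must reconstruct it \cite{LN}.

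The cooperative MAC, in which Encoder 1 knows both messages, has been more tractable. Somekh-Baruch, Shamai and Verd\'u \cite{SSV} solved it when only Encoder 1 observes the state. Zaidi, Piantanida and Shamai \cite{ZPS} solved it when Encoder 1 is noncausal and Encoder 2 is strictly causal. They showed that state compression combined with Gel'fand-Pinsker binning is optimal. Zaidi and Shamai \cite{ZS} then gave inner and outer bounds for two strictly causal encoders. They also stated that Shannon strategies are optimal for two causal encoders. These works raise the question of how far the capacity theorem of \cite{ZPS} extends.

A separate line of work shows that some coding problems have no algorithmic solution. Examples include channels with memory \cite{EP18}, network coding \cite{Li23} and Gaussian relay networks \cite{Wyd}. The last paper also reviews recent results for discrete memoryless networks, among them Peng's result for the relay channel. A relay, however, may observe something that the source does not. In the cooperative MAC with equally timed state information, Encoder 1 knows everything that Encoder 2 knows, and there is only one receiver.

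\subsection{Studied Model}

We keep the channel and the messages of \cite{ZPS} and vary the timing of the state information. The letters $\ms s$, $\ms c$ and $\ms n$ stand for strictly causal, causal and noncausal. In the model $(\ms a,\ms b)$, Encoder 1 has both messages and state information of type $\ms a$. Encoder 2 has the common message and state information of type $\ms b$. Thus \cite{ZPS} treats $(\ms n,\ms s)$. All alphabets are finite, and there is no feedback and no cost constraint.

\subsection{Main Contributions}

We determine which of the nine models have a computable capacity region (Theorem~\ref{thm:class}). The answer is as follows.

\begin{center}
\begin{tabular}{l|lll}
Encoder 1 $\backslash$ Encoder 2 & strictly causal & causal & noncausal\\ \hline
strictly causal & uncomputable & uncomputable & uncomputable$^{\dagger}$\\
causal & uncomputable$^{*}$ & uncomputable$^{*}$ & uncomputable$^{\dagger}$\\
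noncausal & single-letter \cite{ZPS} & single-letter, from \cite{ZPS} & uncomputable$^{\dagger}$
\end{tabular}
\end{center}

Here ``uncomputable'' means that no single algorithm works for all channels and all tolerances. It rules out any finite-letter formula that optimizes information quantities over auxiliary alphabets of computably bounded size. We make no claim about fixed alphabets or about formulas with unbounded auxiliary alphabets.

The first two rows follow from one construction (Theorem~\ref{thm:causal}). In particular, the characterization for two causal encoders stated in \cite[Sec.~V]{ZS} cannot hold. We also give an elementary example in which the largest individual rate is $q$ bits while Shannon strategies achieve fewer than $3$.

In the two models marked $*$, the region of \cite{ZPS} is nevertheless accurate to within $2\log(1+\log|\mc S|)+8$ bits (Theorem~\ref{thm:approx}). In the three models marked $\dagger$, no algorithm achieves a comparable accuracy (Theorem~\ref{thm:nc}). So letting Encoder 2 see future states turns the solved model of \cite{ZPS} into one that cannot be approximated to within any constant.

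In our channels the state contains tables, and Encoder 1 selects the entries that interfere with its signal. Encoder 2 does not know the selection. It can forward whole tables, from which Encoder 1 selects again for the benefit of the decoder. We show that in any code of nearly full rate the second selections must be essentially a permutation of the first. The input alphabet then forces these permutations to pass a test whose solvability is undecidable \cite{BCLV,BCV}.

Several ingredients come from earlier work. Inputs that select a state component appear in examples of \cite{LS11,ZS}. Forwarding past interference is central to \cite{MT12}. Our collision estimates are those of privacy amplification \cite{BBCM}, and the permutations are extracted with the theorem of Friedgut, Kalai and Naor \cite{FKN}. Theorem~\ref{thm:approx} builds on the treatment of Gel'fand-Pinsker coding by Li and El Gamal \cite{LE18}.

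\subsection{Outline and Notation}

Section~\ref{secII} gives the definitions. Section~\ref{secIII} states the classification and the two tools used to prove it. Sections~\ref{secIV} and~\ref{secV} treat the causal and noncausal cases, and Section~\ref{secVI} concludes. The longer proofs are in the Appendix.

Logarithms are to base $2$, $h_2$ is the binary entropy function, $[n]=\{1,\hdots,n\}$ and $x^+=\max(x,0)$. The Hamming distance is $d(\cdot,\cdot)$. A map defined on letters acts on sequences letter by letter. The symbol $\ms M$ denotes a Turing machine run on empty input.

\section{System Model and Definitions}\label{secII}

A \emph{channel} consists of finite alphabets $\mc S,\mc X_1,\mc X_2,\mc Y$, a state law $Q_S$ and a memoryless transition law $W_{Y|X_1,X_2,S}$. Channels given to or produced by an algorithm have rational probabilities. The states are i.i.d. The messages $W_c$ and $W_1$ are uniform and independent of each other and of the states.

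\begin{definition}
In a code of length $n$ for the model $(\ms a,\ms b)$,
\begin{equation}
X_{1,i}=\phi_{1,i}(W_c,W_1,S^{\ms a(i)}),\qquad X_{2,i}=\phi_{2,i}(W_c,S^{\ms b(i)}),
\end{equation}
where $\ms s(i)=i-1$, $\ms c(i)=i$ and $\ms n(i)=n$. The decoder estimates both messages from $Y^n$. The capacity region $\mc C_{\ms a,\ms b}$ is the closure of the set of rate pairs $(R_c,R_1)$ at which the average error probability can be made to vanish as $n\to\infty$.
\end{definition}

Let $C_{\ms a,\ms b}$ be the largest $R_1$ in $\mc C_{\ms a,\ms b}$. Fixing the best value of $W_c$ shows that this is the capacity when there is no common message. It is nondecreasing in each index for the order $\ms s<\ms c<\ms n$.

\begin{definition}
The region $\mc C_{\ms a,\ms b}$ is \emph{computable} if an algorithm, given any channel and any rational $\epsilon>0$, returns a finite set of rational points within Hausdorff distance $\epsilon$ of it.
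\end{definition}

A causal Encoder 2 is the same as a strictly causal one whose input is a map $t:\mc S\to\mc X_2$. Hence
\begin{equation}\label{eq:strategy}
\mc C_{\ms a,\ms c}(W)=\mc C_{\ms a,\ms s}(W'),\qquad\text{where } W'(y|x_1,t,s)=W(y|x_1,t(s),s).
\end{equation}

\section{Computability of the Capacity Region}\label{secIII}

\subsection{Classification}

By \cite[Theorem 1]{ZPS}, $\mc C_{\ms n,\ms s}$ consists of the nonnegative pairs with
\begin{equation}\label{eq:zps}
\begin{aligned}
R_1&\le I(U;Y|V,X_2)-I(U;S|V,X_2),\\
R_c+R_1&\le I(U,V,X_2;Y)-I(U,V,X_2;S)
\end{aligned}
\end{equation}
for some law $Q_SP_{X_2}P_{U,V,X_1|S,X_2}W_{Y|X_1,X_2,S}$. Explicit bounds on $|\mc U|$ and $|\mc V|$ are given in \cite[Proposition 1]{ZPS}.

\begin{theorem}\label{thm:class}
For $\ms a,\ms b\in\{\ms s,\ms c,\ms n\}$, the region $\mc C_{\ms a,\ms b}$ is computable if and only if $(\ms a,\ms b)$ is $(\ms n,\ms s)$ or $(\ms n,\ms c)$.
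\end{theorem}

\textbf{Proof:} Both bounds in \eqref{eq:zps} may be replaced by their positive parts, since merging $U$ into $V$ makes the first bound zero and preserves the second. The region is then a union of polygons that vary continuously, with a computable modulus, over a compact set of laws. A grid search computes it. By \eqref{eq:strategy}, the same holds for $\mc C_{\ms n,\ms c}$.

In the other seven models, an algorithm for $C_{\ms a,\ms b}$ would decide the halting problem. This follows from monotonicity, together with Theorem~\ref{thm:causal} when $\ms a\in\{\ms s,\ms c\}$ and Theorem~\ref{thm:nc} when $\ms b=\ms n$. \qed

\begin{corollary}
In each of these seven models, no algorithm lists, for every channel, rational upper bounds on $C_{\ms a,\ms b}$ whose infimum is $C_{\ms a,\ms b}$. The capacity region also remains uncomputable if the encoders have independent messages instead.
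\end{corollary}

\textbf{Proof:} By Theorems~\ref{thm:causal} and~\ref{thm:nc}, such a list would let us enumerate the machines that do not halt. With independent messages, fixing the message of Encoder 2 shows that the largest rate of Encoder 1 is again $C_{\ms a,\ms b}$. \qed

\subsection{Lookup Systems}

A \emph{lookup system} consists of a finite set $\mc L$ of \emph{labels} and pairs of functions $(f_j,f'_j)$ on $\mc L$, $j\in[J]$, with positive integer weights $w_j$. For $\mc D\subseteq\mc L^n$, let $\mc D_i$ be its projection on position $i$. A set $\mc A\subseteq\mc L^n$ is \emph{$k$-admissible} if every $\mc D\subseteq\mc A$ with $|\mc D|\le k$ satisfies
\begin{equation}\label{eq:adm}
\sum_{j}w_j\sum_{i=1}^n|f_j(\mc D_i)|\le\sum_jw_j\sum_{i=1}^n|f'_j(\mc D_i)|+n .
\end{equation}
For $\mc D=\{\lambda,\tilde\lambda\}$, this reads
\begin{equation}\label{eq:adm2}
\sum_jw_j\,d\big(f_j(\lambda),f_j(\tilde\lambda)\big)\le\sum_jw_j\,d\big(f'_j(\lambda),f'_j(\tilde\lambda)\big)+n .
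\end{equation}

The systems in the next proposition have the following form. The label set is $\mc L=\{0,1\}^m\times\Omega$. The first component $\beta$ of a label is its \emph{root}, and the second is its \emph{tail}. A tail consists of a \emph{color} and $m'\ge1$ \emph{copy bits}. Each copy bit $y$ is assigned to one of the $m$ root bits, denoted $y^\circ$. The function $f_1$ is the color, $f'_1$ is constant, and all the other functions are binary.

\begin{proposition}\label{prop:system}
An algorithm maps each machine $\ms M$ to a lookup system of this form and a rational $\delta\in(0,1)$ with the following properties.
\begin{itemize}
\item[1.] If $\ms M$ halts, there are an integer $N$, permutations $\rho_j$ and $\rho_y$ of $[N]$, integers $d_y\ge1$ and a color for each $i\in[N]$ such that the following holds. Given any roots $\beta(t,i)$, $t\in\mathbb Z$, $i\in[N]$, give $(t,i)$ the color of $i$ and the copy bits
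\begin{equation}\label{eq:copy}
y(t,i)=y^\circ(t-d_y,\rho_yi).
\end{equation}
Then the resulting labels $\lambda(t,i)$ belong to $\mc L$, and
\begin{equation}\label{eq:match}
f'_j(\lambda(t,i))=f_j(\lambda(t-1,\rho_ji)),\qquad j\ge2 .
\end{equation}
\item[2.] If $\ms M$ does not halt, then for all large $n$ every $2$-admissible subset of $\mc L^n$ has fewer than $2^{(m-\delta)n}$ distinct root sequences.
\end{itemize}
\end{proposition}

\textbf{Proof:} See Appendix~\ref{appA}.

If $\Omega$ is empty, then $\ms M$ does not halt, and our reductions can output a channel of capacity zero. We assume from now on that $\Omega$ is nonempty.

\subsection{Lookup Channels}

Fix any lookup system with $L=\lceil\log|\mc L|\rceil\ge1$. Fix an integer $k\ge2$ and numbers $\theta\in(0,1]$ and $\eta\in(0,1/2]$. Choose integers $\ell$, $P$ and $q$ with
\begin{equation}\label{eq:param}
\ell\ge\frac{20kL}{\theta},\qquad P=\ell\sum_jw_j,\qquad \eta q\ge L+P+2+\log\frac1\eta .
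\end{equation}
A \emph{table} for pair $j$ is a polynomial of degree less than $k$ over $\mathrm{GF}(2^{\ell w_j})$. We identify the values taken by $f_j$ and $f'_j$ with distinct elements of this field. The entries of a uniformly random table at up to $k$ distinct points are independent and uniform.

In a \emph{lookup channel}, the state contains independent uniform tables $T=(T_j)_{j\in[J]}$. The input of Encoder 2 is a collection of tables $X_2=(T'_j)_{j\in[J]}$. The input $X_1$ contains an element $X$ of $\F=\mathrm{GF}(2^q)$, and a label $\Lambda\in\mc L$ is a fixed function of $(X_1,S)$. The label selects two strings of $P$ bits,
\begin{equation}
A=\big(T_j(f_j(\Lambda))\big)_{j\in[J]},\qquad B=\big(T'_j(f'_j(\Lambda))\big)_{j\in[J]} .
\end{equation}
We regard $\Xi=(\Lambda,A)$ as an element of $\F$ through a fixed injection. The output is
\begin{equation}
Y=(G,Y_1,Y_2),\qquad Y_1=X+G\,\Xi ,
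\end{equation}
where $Y_2$ is a fixed function of $(\Lambda,B)$. The gain $G$ is uniform on $\F\setminus\{0\}$. It is channel noise, and neither encoder ever sees it.

\begin{proposition}\label{prop:channel}
Consider codes for a lookup channel in the model $(\ms n,\ms n)$, with no common message, rate $R\ge q-L-1$ and vanishing error probability. Then
\begin{align}
nR&\le H(X^n,\Lambda^n|S^n)+o(n),\label{eq:private}\\
nR&\le nq+H(Y_2^n)-H(X^n,\Xi^n|W_1)+9L\eta n+o(n).\label{eq:sum}
\end{align}
Moreover, for large $n$ there are $k$-admissible sets $\mc A(s^n)$ with $\Pr\{\Lambda^n\in\mc A(S^n)\}\ge1-\theta$.
\end{proposition}

\textbf{Proof:} See Appendix~\ref{appB}.

\begin{remark}
The unknown gain prevents Encoder 1 from cancelling $\Xi$, even if it knows the state in advance. The decoder must therefore learn nearly all of $A^n$ from $B^n$. Encoder 2 has to serve every message with the same input. Hence several label sequences cannot together select many more entries from the state than from that input, which is condition \eqref{eq:adm}. \qed
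\end{remark}

\section{Causal Case}\label{secIV}

\subsection{Channel Model}\label{secIVA}

Take the system of Proposition~\ref{prop:system} and the lookup channel with $k=2$ and
\begin{equation}\label{eq:chanI}
S=(\Phi,T),\qquad X_1=(X,\omega)\in\F\times\Omega,\qquad \Lambda=(\Phi(X),\omega),\qquad Y_2=B .
\end{equation}
Here $\Phi$ is a uniformly random map from $\F$ to $\{0,1\}^m$, independent of $T$. Choose a rational $\nu\in(0,1/2]$ with
\begin{equation}\label{eq:nu}
\log(1+2^{m+1}\nu)+h_2(\nu)+m\nu<\delta/2 .
\end{equation}
Put $\epsilon=2^{-m-3}\nu$, $\theta=\delta/(4m)$ and $\eta=\epsilon/(9L)$. Choose $\ell$ and $q$ as in \eqref{eq:param}, with also $q\ge(2L+3)/\nu$. All these choices are computable from $\ms M$.

\subsection{Capacity Region}

\begin{theorem}\label{thm:causal}
An algorithm maps each machine $\ms M$ to a channel, an integer $R_0$ and a rational $\epsilon>0$ such that
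\begin{equation}
C_{\ms s,\ms s}\ge R_0\ \text{ if $\ms M$ halts},\qquad C_{\ms c,\ms n}\le R_0-\epsilon\ \text{ otherwise}.
\end{equation}
\end{theorem}

\textbf{Proof:} We use the channel \eqref{eq:chanI} with $R_0=q-m$. The coding scheme follows, and the converse is in Appendix~\ref{appC}.

\begin{remark}
The main issue in the converse is that a causal Encoder 1 sees $\Phi$ before it chooses $X$. It could steer the root to a value known to Encoder 2, and then no permutations would be needed. We show that steering adds more uncertainty about $X$ at the decoder than it removes about the root. \qed
\end{remark}

\textbf{Proof of Achievability:} Suppose that $\ms M$ halts. By taking disjoint copies, we may make $N$ in Proposition~\ref{prop:system} arbitrarily large. We use $t_0+1$ blocks of length $N$. Write $(t,i)$ for position $i$ of block $t$, and set $\beta(t,i)=0$ for $t\le0$.

\textbf{Codebook Generation:} Fix $R<q-m$. For each block $t\le t_0$, draw $2^{NR}$ independent uniform words from $\F^N$.

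\textbf{Encoding:} In block $t\le t_0$, Encoder 1 uses the codeword of its $t$-th submessage as its $X$ sequence. In the last block it uses a fixed word. It chooses the tails as in Proposition~\ref{prop:system}. By \eqref{eq:copy}, they depend only on roots of earlier blocks, which it knows.

At $(t+1,i)$, Encoder 2 sends as $T'_j$, $j\ge2$, the table $T_j$ that occurred at $(t,\rho_ji)$. As $T'_1$ it sends the constant polynomial equal to the first component of $A(t,i)$. It knows this value because the colors are fixed. Its input in block $1$ is arbitrary. Both encoders are strictly causal.

\textbf{Decoding:} By \eqref{eq:match}, the outputs $B$ of block $t+1$ reveal all the strings $A$ of block $t$. Suppose that the decoder knows the roots of the blocks before $t$. It then knows the tails of block $t$, so only the root part of each $\Xi(t,i)$ is unknown. Exactly $2^{mN}$ words of $\F^N$ are consistent with the outputs. The probability that a wrong codeword is among them is at most $2^{N(R+m-q)}$. From the correct codeword, the decoder obtains $\Xi=(Y_1-X)/G$, and hence the roots of block $t$. Letting $N\to\infty$ and then $t_0\to\infty$ gives $C_{\ms s,\ms s}\ge q-m$. \qed

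The gap $\epsilon$ depends on $\ms M$. The next theorem shows that, unless Encoder 2 is noncausal, the capacity region for a causal Encoder 1 is always close to a single-letter region.

\begin{theorem}\label{thm:approx}
Let $\ms b\in\{\ms s,\ms c\}$ and $g=2\log(1+\log|\mc S|)+8$. For every channel, $\mc C_{\ms c,\ms b}\subseteq\mc C_{\ms n,\ms b}$, and
\begin{equation}
(R_c,R_1)\in\mc C_{\ms n,\ms b}\quad\Longrightarrow\quad\big((R_c-g)^+,(R_1-g)^+\big)\in\mc C_{\ms c,\ms b}.
\end{equation}
\end{theorem}

\textbf{Proof:} See Appendix~\ref{appD}.

\subsection{Example}

We show directly that Shannon strategies, in which the inputs depend only on the messages and the current state, are not optimal in the model $(\ms c,\ms c)$. Let $S$ be uniform on $\F=\mathrm{GF}(2^q)$, and let $X_1\in\F$ and $X_2\in\F^q$. The output is $(G,Y_1,Y_2)$, with $G$ as above and $Y_1=X_1+GS$. The component $Y_2$ equals $X_2$ with probability $1/q$ and is erased otherwise, independently of everything else.

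The erasure link has capacity $q$, so Encoder 2 can use a block code to convey the past states to the decoder. Hence $C_{\ms c,\ms c}=q$.

With Shannon strategies, $R_1$ is at most the largest value of $I(U;Y)$, where the strategy of Encoder 2 is fixed and the strategy $U$ of Encoder 1 is independent of $S$. Given no erasure, the mutual information is at most $I(U;Y_1|G,S)\le q$. Given an erasure, it is at most $\log3$, because \eqref{eq:collision} in Appendix~\ref{appB} gives
\[
H(Y_1|G,U)\ge-\log\big(2^{-q}+(2^q-1)^{-1}\big)\ge q-\log3 .
\]
So these strategies give $R_1\le1+\log3<3$ for every $q$.

\section{Noncausal Case}\label{secV}

\subsection{Channel Model}

A noncausal Encoder 1 can steer the roots by binning, so a different channel is needed. We now let the roots carry data. We must then prevent the copy bits from carrying data in their place.

Take the system of Proposition~\ref{prop:system}, with $w=\sum_jw_j$, and an integer $\Delta\ge1$. Choose an integer $r_0>m'$ with
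\begin{equation}\label{eq:r0}
\delta r_0>m'\log\big((w+1)r_0+1\big)+L+3,
\end{equation}
and put $r=r_0\Delta$. The \emph{stacked system} has as its label set $\mc L_r$ the $r$-tuples of labels that have the same color. We call the $r$ components \emph{layers}. The stacked system has two kinds of pairs.
\begin{itemize}
\item[1)] For each layer and each $j$, it has the pair $(f_j,f'_j)$ applied to that layer, with weight $w_j$.
\item[2)] For each copy bit $y$, it has a pair of weight $1$. The first function lists the values of $y$ in all $r$ layers, and the second lists those of $y^\circ$.
\end{itemize}
Let $L_r=\lceil\log|\mc L_r|\rceil$. We use the lookup channel of the stacked system with $k=(w+1)r^2$, $\theta=1/L_r$ and $\eta=1/2$. We take the least $\ell$ and $q$ allowed by \eqref{eq:param} for this system, and
\begin{equation}\label{eq:chanII}
S=T,\qquad X_1=(X,\Lambda)\in\F\times\mc L_r,\qquad Y_2=(B,\text{ the $r$ roots of }\Lambda).
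\end{equation}

\subsection{Capacity Region}

\begin{theorem}\label{thm:nc}
An algorithm maps each machine $\ms M$ and integer $\Delta\ge1$ to a channel and an integer $R_0$ such that
\begin{equation}
C_{\ms s,\ms n}\ge R_0\ \text{ if $\ms M$ halts},\qquad C_{\ms n,\ms n}\le R_0-\Delta\ \text{ otherwise}.
\end{equation}
For fixed $\ms M$, $\log|\mc S|=O(\Delta^7)$. Consequently, for every $\ms a$ and every constant $K$, no algorithm approximates $C_{\ms a,\ms n}$ on all channels to within $K(1+\log|\mc S|)^{1/8}$.
\end{theorem}

\textbf{Proof:} We use the channel \eqref{eq:chanII} with $R_0=q+mr$. For fixed $\ms M$ we have $L_r=O(r)$, $\ell=O(r^4)$ and $P=O(r^5)$, so $\log|\mc S|=kP=O(\Delta^7)$. For the last assertion, take $K$ to be an integer and increase $\Delta$ until it exceeds twice the permitted error. The approximation then decides whether $\ms M$ halts. The converse is in Appendix~\ref{appE}.

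\textbf{Proof of Achievability:} Suppose that $\ms M$ halts. We use a single block of length $N$.

\textbf{Encoding:} The message consists of $X^N$ and the $mrN$ root bits. In each layer, Encoder 1 applies Proposition~\ref{prop:system} to a root array that does not depend on $t$. It ignores the state. By \eqref{eq:copy} and \eqref{eq:match}, each pair $(f,f')$ other than the color pairs has a fixed permutation $\rho$ with $f'(\Lambda_i)=f(\Lambda_{\rho i})$. For pairs of the second kind, $\rho=\rho_y^{-1}$.

At position $i$, Encoder 2 sends for this pair the state table of position $\rho i$. This position may lie in the future. For the color pairs it sends constant tables, as before.

\textbf{Decoding:} The decoder sees the roots and so knows $\Lambda^N$. It reads $A^N$ from $B^N$ and computes $X_i=Y_{1,i}-G_i\Xi_i$. The rate is $q+mr$, with no errors. \qed

\section{Conclusions}\label{secVI}

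Among the nine cooperative MACs in which both encoders observe the state, the capacity theorem of \cite{ZPS} already covers every model whose region is computable. If Encoder 1 is made causal, the same formula remains accurate to within $O(\log\log|\mc S|)$ bits, but the exact region becomes uncomputable. If Encoder 2 is made noncausal, no algorithm attains even that accuracy. We leave open whether the models $(\ms c,\ms s)$ and $(\ms c,\ms c)$ can be approximated to within an absolute constant.

\appendix

\subsection{Proof of Proposition~\ref{prop:system}}\label{appA}

\subsubsection{An undecidable problem on permutations}

We use the following consequence of \cite[Theorems 7.3 and 7.4]{BCLV}. The second of these theorems is proved in \cite{BCV} and strengthens \cite{JNVWY}.

\emph{An algorithm maps each machine $\ms M$ to a nonempty finite set $\Gamma$, a finite subset $\mc K$ of the free group on $\Gamma$, a family $\mc T$ of subsets of $\mc K$, and a rational $\mu\in(0,1)$ with the following property. For an action $\sigma$ of the free group on a finite set, say that a point $i$ passes if $\{v\in\mc K:\sigma_vi=i\}\in\mc T$. If $\ms M$ halts, then every point of some finite action passes. Otherwise, in every finite action at least a fraction $\mu$ of the points fail.}

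In \cite{BCLV} a point faces one randomly chosen challenge. The form above follows by requiring it to pass all challenges of positive probability.

We need a version in which all words have the same length and no permutation is inverted. Let $\Sigma=\Gamma\cup\Gamma^{-1}\cup\{e\}$. For a word $u$ over $\Sigma$, let $\bar u$ be the group element that it represents, where $e$ represents the identity. Choose $D\ge2$ so that each $v\in\mc K$ is represented by a word $u(v)\in\Sigma^D$. Let $\Pi$ be the set of equivalence relations $\sim$ on $\Sigma^D$ such that
\begin{itemize}
\item[(i)] $u\sim u'$ whenever $\bar u=\bar u'$, and
\item[(ii)] $\{v\in\mc K:u(v)\sim e^D\}\in\mc T$.
\end{itemize}
Given arbitrary permutations $(\pi_s)_{s\in\Sigma}$ of $[n]$, define $\pi_{us}=\pi_u\pi_s$. Call $i$ \emph{accepted} if the relation $\pi_ui=\pi_{u'}i$ on $\Sigma^D$ belongs to $\Pi$. Put $\gamma_0=\mu/(2D^2|\mc K|+2)$.

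\begin{lemma}\label{lem:perm}
If $\ms M$ halts, some family $(\pi_s)$ has all its points accepted. Otherwise, every family on $[n]$ has more than $\gamma_0n$ points that are not accepted.
\end{lemma}

\textbf{Proof:} In the first case, take $\pi_s=\sigma_{\bar s}$. For the second, suppose that at most $\gamma_0n$ points are not accepted. Write $\approx_a$ for permutations that differ on at most $a\gamma_0n$ points. This relation is preserved by multiplication on either side. By (i),
\[
\pi_s\pi_e\approx_1\pi_e\pi_s\quad(s\in\Sigma),\qquad \pi_{s^{-1}}\pi_s\approx_1\pi_e^2\quad(s\in\Gamma).
\]
Define an action by $\sigma_s=\pi_e^{-1}\pi_s$ for $s\in\Gamma$. Then
\[
\pi_e^{-1}\pi_{s^{-1}}\approx_1\pi_e\pi_s^{-1}\approx_1\pi_s^{-1}\pi_e=\sigma_s^{-1},
\]
so $\pi_e^{-1}\pi_s\approx_2\sigma_{\bar s}$ for all $s\in\Sigma$. For $u\in\Sigma^D$, at most $D^2$ exchanges of adjacent factors turn $\pi_e^{-D}\pi_u$ into $(\pi_e^{-1}\pi_{u_1})\cdots(\pi_e^{-1}\pi_{u_D})$. Hence $\pi_e^{-D}\pi_u\approx_{2D^2}\sigma_{\bar u}$. By (ii), at most $(2D^2|\mc K|+1)\gamma_0n<\mu n$ points fail under $\sigma$. So $\ms M$ halts. \qed

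\subsubsection{The system and Part 1}

Let $\kappa=|\Sigma|^{2D}$. A label consists of bits $g_s,g'_s$ for each $s\in\Sigma$, together with a bit $z_u$ and a value $\chi_u\in[\kappa]$ for each word $u$ of length at most $D$. The empty word is $\emptyset$. The root is $(z_\emptyset,(g_s)_s)$, and the color is $(\chi_u)_u$. The copy bits are the $g'_s$, assigned to $g_s$, and the $z_u$ with $u\ne\emptyset$, assigned to $z_\emptyset$. The set $\Omega$ consists of the tails that satisfy two conditions:
\begin{itemize}
\item[(a)] the relation $\chi_u=\chi_{u'}$ on $\Sigma^D$ belongs to $\Pi$;
\item[(b)] if $u,u'\in\Sigma^D$ and $\chi_u=\chi_{u'}$, then $z_u=z_{u'}$.
\end{itemize}
The pairs $(f_j,f'_j)$ are listed in the following order. Here $s\in\Sigma$, $|u|<D$, $c\in[\kappa]$, and sums are modulo $2$.
\begin{itemize}
\item[1)] The color and a constant.
\item[2)] The pairs $(g_s,g'_s)$.
\item[3)] The pairs $(z_u,z_{us})$, by increasing length of $u$.
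\item[4)] The pairs $\big(z_u+1\{\chi_u=c\}g_s,\ z_{us}+1\{\chi_{us}=c\}g'_s\big)$.
\end{itemize}
Let $K_1$ be the absolute integer constant of Lemma~\ref{lem:rigid} below. Put $\gamma_{J+1}=\gamma_0/(5\kappa(J+\kappa))$. Successively choose positive rationals $\gamma_J,\hdots,\gamma_1$ with
\begin{equation}\label{eq:gamma}
K_1\sqrt{\gamma_j}<1/2,\qquad (L+2)\gamma_j+h_2(K_1\sqrt{\gamma_j})<\gamma_{j+1}.
\end{equation}
Finally, set $\delta=\gamma_1$ and $w_j=\lceil2/\delta\rceil^{J+1-j}$.

Suppose that $\ms M$ halts, and take a family on $[N]$ with all points accepted. Each point $x$ lies in a common set $\{\pi_ui:u\in\Sigma^D\}$ with fewer than $\kappa$ other points, since these have the form $\pi_{u'}\pi_u^{-1}x$ with $u\ne u'$. Greedy coloring therefore gives a map $\chi:[N]\to[\kappa]$ that is injective on each such set. Define
\[
\chi_u(t,i)=\chi(\pi_ui),\qquad z_u(t,i)=z_\emptyset(t-|u|,\pi_ui),\qquad g'_s(t,i)=g_s(t-1,\pi_si).
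\]
For $u,u'\in\Sigma^D$, we have $\chi_u(t,i)=\chi_{u'}(t,i)$ exactly when $\pi_ui=\pi_{u'}i$. This gives (a) and (b). Also, $(\chi_{us},z_{us},g'_s)$ at $(t,i)$ equals $(\chi_u,z_u,g_s)$ at $(t-1,\pi_si)$. This gives \eqref{eq:match} and proves Part 1.

\subsubsection{A rigidity lemma}

By an isometry of $\{0,1\}^n$ we mean a permutation of the coordinates followed by a translation.

\begin{lemma}\label{lem:rigid}
There is an absolute integer $K_1\ge1$ such that the following holds for each $\gamma\in(0,1)$ and all large $n$. Let $\mc E\subseteq\{0,1\}^n\times\{0,1\}^n$ have a first projection of size at least $2^{(1-\gamma)n}$, and suppose that
\begin{equation}\label{eq:expand}
d(a,b)\le d(a',b')+\gamma n\qquad\text{for all }(a,a'),(b,b')\in\mc E .
\end{equation}
Then there is an isometry $\tau$ such that $d(a',\tau a)\le K_1\sqrt\gamma\,n$ for all $(a,a')\in\mc E$, except when $a$ lies in a set of size at most $2^{(1-2\gamma)n}$.
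\end{lemma}

\textbf{Proof:} Put $\zeta=\sqrt\gamma\,n$, and let $U$ be uniform on the cube. By the bounded differences inequality \cite{McD}, the distance from $U$ to a fixed set $\mc G$ deviates from its mean by $x$ or more in a given direction with probability at most $\exp(-2x^2/n)$. In particular,
\begin{equation}\label{eq:blow}
\E\,d(U,\mc G)\le\sqrt{(n/2)\ln(2^n/|\mc G|)} .
\end{equation}
For each $u$, choose $(a_u,F(u))\in\mc E$ with $d(u,a_u)$ minimal. By \eqref{eq:blow}, $\E\,d(U,a_U)\le\zeta$. By \eqref{eq:expand}, any pair $(U,V)$ with uniform marginals therefore satisfies
\begin{equation}\label{eq:couple}
\E\,d(F(U),F(V))\ge\E\,d(U,V)-3\zeta .
\end{equation}

Regard the coordinate $F_i$ as a $\pm1$-valued function. Let $\alpha_{i,p}$ be the sum of its squared Fourier coefficients of degree $p$. Obtain $V$ by flipping each bit of $U$ independently with probability $3/4$. Then
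\[
\Pr\{F_i(U)\ne F_i(V)\}=\frac12\Big(1-\sum_p(-1/2)^p\alpha_{i,p}\Big)\le\frac34-\frac3{16}(1-\alpha_{i,1}),
\]
because $(-1/2)^p\ge-1/8$ for $p\ne1$. So \eqref{eq:couple} gives $\sum_i(1-\alpha_{i,1})\le16\zeta$.

The Friedgut-Kalai-Naor theorem \cite{FKN}, \cite[Sec.~2.5]{OD} states that $F_i$ differs from some coordinate or its negation with probability at most $K_0(1-\alpha_{i,1})$, where $K_0$ is an absolute constant. We take $K_0$ to be an integer. These signed coordinates form a map $\tau_0$ with $\E\,d(F(U),\tau_0U)\le16K_0\zeta$.

Let $\mc I$ be the set of input coordinates that $\tau_0$ does not use, and now obtain $V$ by flipping $U$ on $\mc I$. Since $\tau_0U=\tau_0V$, \eqref{eq:couple} gives $|\mc I|\le(32K_0+3)\zeta$. Changing $|\mc I|$ output coordinates turns $\tau_0$ into an isometry $\tau$, with $\E\,d(F(U),\tau U)\le(48K_0+3)\zeta$. By Markov's inequality, the set
\[
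\mc G=\{u:\ d(u,a_u)+d(F(u),\tau u)\le(96K_0+8)\zeta\}
\]
contains at least half of the cube. For large $n$, \eqref{eq:blow} gives $\E\,d(U,\mc G)\le\zeta$. Hence at most $2^n\exp(-2\gamma n)\le2^{(1-2\gamma)n}$ points are farther than $2\zeta$ from $\mc G$.

Let $(a,a')\in\mc E$, and suppose that the complement $\bar a$ of $a$ is within $2\zeta$ of some $u\in\mc G$. By \eqref{eq:expand}, $d(a',F(u))\ge n-3\zeta-d(u,a_u)$. Therefore
\[
d(a',\tau\bar a)\ge d(a',F(u))-d(F(u),\tau u)-2\zeta\ge n-(96K_0+13)\zeta .
\]
Since $\tau\bar a$ is the complement of $\tau a$, the lemma holds with $K_1=96K_0+13$. \qed

\subsubsection{Part 2}

Suppose that for some large $n$ a $2$-admissible set has at least $2^{(m-\delta)n}$ root sequences. Keep one element for each root sequence, and call the result $\mc A_0$. We construct $\mc A_0\supseteq\mc A_1\supseteq\cdots\supseteq\mc A_J$ with three properties:
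\begin{itemize}
\item $|\mc A_j|\ge2^{(m-\gamma_{j+1})n}$;
\item the color sequence is constant on $\mc A_1$;
\item for $j\ge2$, $f'_j(\lambda)$ is a fixed isometry of $f_j(\lambda)$ on $\mc A_j$.
\end{itemize}
Suppose that $\mc A_{j-1}$ has been constructed. On this set, each pair before $j$ contributes equally to the two sides of \eqref{eq:adm2}. Also, $1+\sum_{j'>j}w_{j'}\le\delta w_j$. Hence
\begin{equation}\label{eq:peel}
d\big(f_j(\lambda),f_j(\tilde\lambda)\big)\le d\big(f'_j(\lambda),f'_j(\tilde\lambda)\big)+\gamma_jn\qquad\text{on }\mc A_{j-1}.
\end{equation}

For $j=1$, the function $f'_1$ is constant. So at most $2^{n(h_2(\gamma_1)+\gamma_1L)}$ color sequences occur. Keep the most frequent one. By \eqref{eq:gamma}, this gives $\mc A_1$.

Now let $j\ge2$. The sequence $f_j(\lambda)$, together with the sequences of $m-1$ suitably chosen root bits, determines the whole root sequence. For pairs of type 2 this is clear. For types 3 and 4 it holds because the colors are fixed and $z_u$ is already an isometric image of $z_\emptyset$. Thus each value of $f_j$ is taken by at most $2^{(m-1)n}$ elements, and at least $2^{(1-\gamma_j)n}$ values occur.

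By \eqref{eq:peel}, Lemma~\ref{lem:rigid} applies to the pairs $(f_j(\lambda),f'_j(\lambda))$. Its exceptional values account for at most $2^{(m-2\gamma_j)n}\le|\mc A_{j-1}|/2$ elements. On the others, the difference $f'_j(\lambda)+\tau f_j(\lambda)$ takes at most $2^{nh_2(K_1\sqrt{\gamma_j})}$ values. Keep the most frequent difference and absorb it into $\tau$. By \eqref{eq:gamma}, this gives $\mc A_j$.

We now work on $\mc A_J$. Write $x\equiv x'$ if the binary functions $x$ and $x'$ differ by a constant on this set. The isometries provide permutations $\pi_s$, $t_{us}$ and $t_{us,c}$ of $[n]$ for the pairs of types 2, 3 and 4, respectively. In particular,
\[
g'_s(i)\equiv g_s(\pi_si),\qquad z_u(i)\equiv z_\emptyset(p_ui),
\]
where $p_\emptyset$ is the identity and $p_{us}=p_ut_{us}$. If $\chi_{us}(i)=c$ and $i'=t_{us,c}i$, then the pair of type 4 gives
\begin{equation}\label{eq:form1}
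z_\emptyset(p_ut_{us}i)+g_s(\pi_si)+z_\emptyset(p_ui')+1\{\chi_u(i')=c\}g_s(i')\equiv0 .
\end{equation}
If $u,u'\in\Sigma^D$ and $\chi_u(i)=\chi_{u'}(i)$, then condition (b) gives
\begin{equation}\label{eq:form2}
z_\emptyset(p_ui)+z_\emptyset(p_{u'}i)\equiv0 .
\end{equation}

The left sides are linear forms in the $mn$ root bits. Fix $(u,s,c)$ or $(u,u')$, and let $i$ vary. Each form involves at most four bits, and each bit occurs in at most two forms. So we can select at least a fifth of the nonzero forms with pairwise disjoint supports. The selected forms are linearly independent and constant on $\mc A_J$, so there are at most $\gamma_{J+1}n$ of them. Let $\mc B$ be the set of positions $i$ at which any of the forms is nonzero. There are at most $J+\kappa$ choices of $(u,s,c)$ or $(u,u')$, so $|\mc B|\le5(J+\kappa)\gamma_{J+1}n$.

For $i\notin\mc B$, the form \eqref{eq:form1} vanishes identically. This forces $t_{us}i=i'=\pi_si$ and $\chi_{us}(i)=\chi_u(\pi_si)$. Call $i$ \emph{clean} if $\pi_ui\notin\mc B$ for all words $u$ of length at most $D$. There are at most $\kappa$ such words, so at most $\gamma_0n$ positions are not clean.

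For a clean $i$, removing the letters of $u\in\Sigma^D$ one at a time from the right gives $p_ui=\pi_ui$ and $\chi_u(i)=\chi_\emptyset(\pi_ui)$. Thus $\pi_ui=\pi_{u'}i$ implies $\chi_u(i)=\chi_{u'}(i)$. The reverse implication holds because \eqref{eq:form2} vanishes identically. By (a), the point $i$ is accepted. Lemma~\ref{lem:perm} now shows that $\ms M$ halts. \qed

\subsection{Proof of Proposition~\ref{prop:channel}}\label{appB}

\subsubsection{A collision estimate}

Let $(X,\Xi)$ have any law $p$ and be independent of $G$. Two distinct pairs $(x,\xi)$ give the same value of $x+G\xi$ with probability at most $1/(2^q-1)$. Jensen's inequality, applied to the average over $G$, gives
\begin{equation}\label{eq:collision}
H(X+G\Xi|G)\ge-\E\log\Big(p(X,\Xi)+\frac1{2^q-1}\Big).
\end{equation}
In a lookup channel the pair takes at most $2^{q+L+P}$ values, so $\sum p^\eta\le2^{(1-\eta)(q+L+P)}$. A second use of Jensen's inequality, followed by \eqref{eq:param}, yields
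\begin{align}
(1-\eta)H(X,\Xi)-H(X+G\Xi|G)&\le\E\log\Big(p(X,\Xi)^\eta+\frac{p(X,\Xi)^{\eta-1}}{2^q-1}\Big)\nonumber\\
&\le\log\big(1+2^{1+L+P-\eta q}\big)\le\eta .\label{eq:hash}
\end{align}

\subsubsection{Rate bounds}

With no common message, $X_2^n$ is a function of $S^n$. Thus $Y^n$ is a function of $(S^n,G^n,X^n,\Lambda^n)$. Since $W_1$ is independent of $(S^n,G^n)$, Fano's inequality gives \eqref{eq:private}. In the same way, $I(W_1;Y_2^n)\le H(\Lambda^n|S^n)\le nL$.

Let $E=H(X^n,\Xi^n|W_1,Y_2^n)$. The gains are independent of $(W_1,S^n)$. Applying \eqref{eq:hash} conditionally gives
\[
H(Y_1^n|W_1,Y_2^n,G^n)\ge\sum_iH(Y_{1,i}|W_1,Y_2^n,G^n,X^{i-1},\Xi^{i-1})\ge(1-\eta)E-\eta n .
\]
By Fano's inequality,
\begin{equation}\label{eq:basic}
nR\le I(W_1;Y_2^n)+nq-(1-\eta)E+\eta n+o(n).
\end{equation}
Since $R\ge q-L-1$ and $\eta\le1/2$, we get $E\le(4L+3)n+o(n)$. Hence $E\le8Ln$ for large $n$. Moreover,
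\[
I(W_1;Y_2^n)-E=H(Y_2^n)-H(Y_2^n,X^n,\Xi^n|W_1)\le H(Y_2^n)-H(X^n,\Xi^n|W_1).
\]
Substituting both bounds in \eqref{eq:basic} gives \eqref{eq:sum}.

\subsubsection{Admissible sets}

For any $\lambda\in\mc L^n$, let $A(\lambda,s^n)$ and $B(\lambda,s^n)$ be the strings that $\lambda$ selects from the state tables and from the tables of Encoder 2. Since $Y_2$ is a function of $(\Lambda,B)$,
\[
H(A^n|\Lambda^n,B^n)\le H(A^n|W_1,\Lambda^n,B^n)+I(W_1;S^n,\Lambda^n)\le E+nL\le9Ln .
\]
For each value $(\lambda,b)$ of $(\Lambda^n,B^n)$, list the values of $A^n$ whose conditional probability is at least $2^{-18Ln/\theta}$. The list is empty if $(\lambda,b)$ has probability zero. Each list has at most $2^{18Ln/\theta}$ entries. Let $\mc A(s^n)$ consist of the $\lambda$ for which $A(\lambda,s^n)$ is on the list of $(\lambda,B(\lambda,s^n))$. By Markov's inequality, $\Pr\{\Lambda^n\in\mc A(S^n)\}\ge1-\theta/2$.

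Fix a nonempty $\mc D\subseteq\mc L^n$ with $|\mc D|\le k$. Let $a(\mc D)$ and $b(\mc D)$ be the double sums on the left and right of \eqref{eq:adm}. The state entries selected by $\mc D$ form $\ell a(\mc D)$ uniform bits. If $\mc D\subseteq\mc A(S^n)$, these bits are determined by the $\ell b(\mc D)$ bits selected from Encoder 2's tables and at most $k$ list indices. Hence
\[
\Pr\{\mc D\subseteq\mc A(S^n)\}\le2^{\ell b(\mc D)+18kLn/\theta-\ell a(\mc D)} .
\]
If $\mc D$ violates \eqref{eq:adm}, this is at most $2^{-2kLn}$ by \eqref{eq:param}. There are at most $2^{kLn}$ sets $\mc D$. So $\mc A(S^n)$ fails to be $k$-admissible with probability at most $2^{-n}$. Replacing it by the empty set in that event completes the proof. \qed

\subsection{Converse Part of Theorem~\ref{thm:causal}}\label{appC}

Suppose that $\ms M$ does not halt and that $R=q-m-\epsilon$ is achievable in the model $(\ms c,\ms n)$. Since $m\le L$, Proposition~\ref{prop:channel} applies. Let $\beta_i=\Phi_i(X_i)$, and let $n$ be large. Part 2 of Proposition~\ref{prop:system} gives
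\begin{equation}\label{eq:upper}
H(\beta^n|S^n)\le1+(m-\delta)n+\theta mn=1+(m-3\delta/4)n .
\end{equation}
We derive a lower bound that contradicts this.

\subsubsection{The input $X_i$ hardly depends on $\Phi_i$}

Since $H(Y_2^n)\le nP$ and $9L\eta=\epsilon$, \eqref{eq:sum} gives
\begin{equation}\label{eq:fine}
H(X^n,\Xi^n|W_1)\le n(P+m+3\epsilon).
\end{equation}
Put $U_i=(W_1,S^{i-1},T_{(i)})$, where $T_{(i)}$ denotes the state tables at time $i$. Encoder 1 is causal, so $(X^{i-1},\Xi^{i-1})$ is a function of $(W_1,S^{i-1})$. Therefore
\begin{align}
H(X^n,\Xi^n|W_1)&\ge\sum_iH(X_i,\Xi_i|W_1,S^{i-1})\nonumber\\
&=\sum_i\big[I(X_i,\Xi_i;T_{(i)}|W_1,S^{i-1})+H(X_i,\Xi_i|U_i)\big]\nonumber\\
&\ge nP+\sum_iH(X_i,\beta_i|U_i).\label{eq:chain}
\end{align}
The last step holds because $T_{(i)}$ is uniform given $(W_1,S^{i-1})$, and $\Xi_i$ confines it to a fraction $2^{-P}$ of its range.

Condition on a value of $U_i$. Then $\Phi_i$ is still uniform, and $X_i$ is a function of it. The event $\{X_i=x,\beta_i=b\}$ is contained in $\{\Phi_i(x)=b\}$, so its probability $p(x,b)$ is at most $2^{-m}$. Call $(x,b)$ \emph{heavy} if $p(x,b)>2^{-m}(1-2^{-m-1})$. For $x\ne x'$,
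\[
p(x,b)+p(x',b')\le\Pr\{\Phi_i(x)=b\text{ or }\Phi_i(x')=b'\}=2\cdot2^{-m}(1-2^{-m-1}).
\]
So all heavy pairs have the same first component. Call it $X_i^*$, and choose it arbitrarily if no pair is heavy. It is a function of $U_i$.

The quantity $-\log p(x,b)-m$ is always nonnegative, and it is at least $2^{-m-1}$ for pairs that are not heavy. Hence
\[
e_i:=\Pr\{X_i\ne X_i^*\}\le2^{m+1}\big(H(X_i,\beta_i|U_i)-m\big).
\]
By \eqref{eq:fine} and \eqref{eq:chain}, $\sum_ie_i\le2^{m+3}\epsilon n=\nu n$.

\subsubsection{The roots are nearly uniform given the states}

Put $V_i=(\beta^{i-1},S^{i-1},T_{(i)})$, which is a function of $U_i$. Let $\alpha_i$ be the largest probability of guessing $X_i^*$ from $V_i$. The same guess equals $X_i$ with probability at least $\alpha_i-e_i$. By Fano's inequality, $H(X_i|V_i)\le1+(1-\alpha_i+e_i)q$. On the other hand, \eqref{eq:private} gives
\[
\sum_iH(X_i|V_i)\ge H(X^n|S^n,\Lambda^n)\ge n(R-L)-o(n)\ge n(q-2L-2).
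\]
It follows that $\sum_i\alpha_i\le\nu n+(2L+3)n/q\le2\nu n$.

The map $\Phi_i$ is independent of $(X_i^*,V_i)$, and its values at two distinct points agree with probability $2^{-m}$. The argument for \eqref{eq:collision} gives
\[
H(\Phi_i(X_i^*)|V_i,\Phi_i)\ge-\E\log\big(P_{X_i^*|V_i}(X_i^*|V_i)+2^{-m}\big)\ge m-\log(1+2^m\alpha_i).
\]
Also, $H(\Phi_i(X_i^*)|\beta_i)\le h_2(e_i)+me_i$ by Fano's inequality. The states after time $i$ are independent of $(\beta^i,S^i)$. Using concavity and then \eqref{eq:nu}, we obtain
\begin{align*}
H(\beta^n|S^n)&=\sum_iH(\beta_i|V_i,\Phi_i)\\
&\ge n\big[m-\log(1+2^{m+1}\nu)-h_2(\nu)-m\nu\big]>(m-\delta/2)n .
\end{align*}
This contradicts \eqref{eq:upper} for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:approx}}\label{appD}

The inclusion is immediate. By \eqref{eq:strategy}, it suffices to prove the implication for $\ms b=\ms s$. We use two known results.

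The first is the inner bound of \cite[Theorem 3 and (33)]{ZS}. For every law $Q_SP_{X_1,X_2}P_{V|S,X_2}$, the region $\mc C_{\ms s,\ms s}$ contains the nonnegative pairs with
\begin{equation}\label{eq:inner}
R_1\le I_1:=I(X_1;Y|V,X_2),\qquad R_c+R_1\le I_2:=I(V,X_1,X_2;Y)-I(V;S|X_2).
\end{equation}
(Theorem 3 of \cite{ZS} assumes $I_2\ge I_1$. If this fails, erase $V$ with increasing probability until $I_1=I_2$. Doing so does not decrease $I_2=I(X_1,X_2;Y)-I(V;S|X_1,X_2,Y)$.)

The second is the strong functional representation lemma \cite[Theorem 1]{LE18}. For finite random variables $(S,V)$, there is a finite $Z$ independent of $S$ such that $V$ is a function of $(S,Z)$ and
\[
H(V|Z)\le I(V;S)+\log(I(V;S)+1)+4 .
\]
Applying it with an independent $Z$ for each value of a conditioning variable gives the conditional form.

Fix a law in \eqref{eq:zps}. Using the lemma twice, we realize this law with mutually independent finite variables $S,X_2,Z_1,Z_2,Z_3$. Here $V$ is a function of $(S,X_2,Z_1)$, $U$ is a function of $(S,V,X_2,Z_2)$, and $X_1$ is a function of $(S,U,V,X_2,Z_3)$. They satisfy
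\begin{equation}\label{eq:sfrl}
H(V|X_2,Z_1)\le I(V;S|X_2)+g/2,\qquad H(U|V,X_2,Z_2)\le I(U;S|V,X_2)+g/2 .
\end{equation}
Take $\tilde X_2=(X_2,Z_1)$ and $\tilde X_1=(X_2,Z_1,Z_2,Z_3)$ as the inputs of a new channel. Since $X_1$ is a function of $(\tilde X_1,S)$, an $(\ms s,\ms s)$ code for the new channel gives a $(\ms c,\ms s)$ code for the original one.

We evaluate \eqref{eq:inner} for these inputs. By \eqref{eq:sfrl},
\begin{equation}\label{eq:D1}
I(V,\tilde X_1;Y)\ge I(U,V,\tilde X_1;Y)-H(U|V,\tilde X_1)\ge I(U,V,X_2;Y)-I(U;S|V,X_2)-g/2 .
\end{equation}
The Markov chain $Z_1\leftrightarrow(S,V,X_2)\leftrightarrow Y$ gives
\[
I(Z_1;Y|V,X_2)\le I(Z_1;S|V,X_2)=H(V|X_2,Z_1)-I(V;S|X_2)\le g/2 .
\]
Hence $I(V,\tilde X_2;Y)\le I(V,X_2;Y)+g/2$. Also, $I(V;S|\tilde X_2)\le I(V;S|X_2)+g/2$ by \eqref{eq:sfrl}. Subtracting each of these from \eqref{eq:D1} shows that $I_1$ and $I_2$ are at most $g$ below the respective bounds in \eqref{eq:zps}. The theorem follows, because $I_1\ge0$ and $(R_c-g)^++(R_1-g)^+\le(R_c+R_1-g)^+$. \qed

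\subsection{Converse Part of Theorem~\ref{thm:nc}}\label{appE}

Suppose that $\ms M$ does not halt. We first bound the size of a $k$-admissible set $\mc A\subseteq\mc L_r^n$ for large $n$.

\subsubsection{Root sequences}

Regard $\mc A$ as a subset of $\mc L^{rn}$. The pairs of the second kind contribute at most $m'n$ to the right side of \eqref{eq:adm2}, and $m'+1\le r$. So $\mc A$ is $2$-admissible for the original system at length $rn$. By Proposition~\ref{prop:system}, it has fewer than $2^{(m-\delta)rn}$ root sequences.

\subsubsection{Elements with a given root sequence}

Let $\mc F\subseteq\mc A$ be the set of elements with one given root sequence. A \emph{cell} is a pair $(y,i)$ of a copy bit and a position. Each element of $\mc F$ has an $r$-bit value in each of the $m'n$ cells.

Take a nonempty $\mc D\subseteq\mc F$ with $|\mc D|\le k$, and let $N_{y,i}$ be the number of values that it shows in cell $(y,i)$. For a pair of the first kind, the count on the right of \eqref{eq:adm} is at most $2$ per position, and that on the left is at least $1$. For a pair of the second kind, the count on the right is $1$. Therefore
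\begin{equation}\label{eq:cells}
\sum_{y,i}N_{y,i}\le(wr+m'+1)n\le(w+1)rn .
\end{equation}

Build $\mc D$ in $k$ steps. At each step, add an element of $\mc F$ that has a previously unseen value in the largest number of cells. If some element of $\mc F$ still has unseen values in $x$ cells at the end, then every step gained at least $x$. By \eqref{eq:cells}, $x\le(w+1)rn/k=n/r$.

An element of $\mc F$ can now be described by three items:
\begin{itemize}
\item its color sequence, which takes at most $nL$ bits;
\item for each cell, one of the $N_{y,i}$ seen values or a mark for an unseen value;
\item the unseen values themselves, which take at most $n$ bits.
\end{itemize}
By \eqref{eq:cells} and concavity, $\sum_{y,i}\log(N_{y,i}+1)\le m'n\log((w+1)r+1)$. Hence
\begin{equation}\label{eq:size}
\frac1n\log|\mc A|\le(m-\delta)r+m'\log\big((w+1)r+1\big)+L+1 .
\end{equation}

\subsubsection{The rate bound}

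Suppose that $R=q+mr-\Delta$ is achievable in the model $(\ms n,\ms n)$. Since $R\ge q$, Proposition~\ref{prop:channel} applies to the stacked system. The event $\Lambda^n\notin\mc A(S^n)$ adds at most $1+\theta L_rn=1+n$ to $H(\Lambda^n|S^n)$. By \eqref{eq:private} and \eqref{eq:size},
\[
mr-\Delta=R-q\le(m-\delta)r+m'\log\big((w+1)r+1\big)+L+2 .
\]
Substitute $r=r_0\Delta$, and use $\log(1+x\Delta)\le\Delta\log(1+x)$ and $\Delta\ge1$. After division by $\Delta$, we obtain
\[
\delta r_0\le m'\log\big((w+1)r_0+1\big)+L+3,
\]
which contradicts \eqref{eq:r0}. \qed

\end{document}
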